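# The Reach of Tractable Diversity: Deciding Which Standpoint $\mathcal{ALCI}$ Ontologies Rewrite into Standpoint $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standpoint $\mathcal{EL}$ integrates conflicting viewpoints at polynomial cost, but it lacks disjunction, inverse roles and rigid roles. We ask which ontologies using these features can still be handed to a Standpoint $\mathcal{EL}$ reasoner. A *rewriting* must preserve satisfiability with every ABox of boxed assertions over a fixed finite signature, where role assertions are also supplied in reverse.

For Standpoint $\mathcal{ALCI}$ with rigid roles, we show that a strongest sound Standpoint $\mathcal{EL}$ approximation is always computable, and that it is decidable whether a rewriting exists. The proof rests on the Graham–Rothschild theorem. We also show that comparing two such ontologies over all these ABoxes is 2NExpTime-complete. It is likewise decidable whether standpoints can be removed altogether, which can be impossible even for Standpoint $\mathcal{EL}$. An ordinary $\mathcal{ALCI}$ ontology rewrites into Standpoint $\mathcal{EL}$ exactly when it rewrites into Datalog.

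Finally, we prove a dichotomy for ontologies without rigid roles whose concept-level modalities apply only to Standpoint $\mathcal{EL}$ concepts. Either every extension by Standpoint $\mathcal{EL}$ axioms has PTime data complexity, or some extension is NP-complete.

## 1 Introduction

Large ontologies are seldom written from a single point of view. Standpoint logic [Gómez Álvarez and Rudolph, 2021] keeps the views apart with modal operators: $\Box_s C$ and $\Diamond_s C$ say that $C$ holds in all, respectively some, precisifications of a standpoint $s$. Gómez Álvarez, Rudolph and Strass [2023a] added these operators to $\mathcal{EL}$ and proved that satisfiability in the resulting logic $\mathbb S_{\mathcal{EL}}$ is in PTime. They also showed that rigid roles destroy tractability, and they proposed looking for a reduction to ordinary $\mathcal{EL}$ reasoning. Later work enlarged the tractable logic [Gómez Álvarez et al., 2023b] and added standpoints to far more expressive ones [Gómez Álvarez and Rudolph, 2024; 2025].

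These results classify languages. A modeller, however, has one particular ontology, which may contain disjunctions or a rigid role, and wants to know whether a tractable reasoner can process it on all data. Here $\mathbb S_{\mathcal{EL}}$ reaches further than its syntax suggests.

**Example 1 (Laterality).** A radiology database records that two findings lie on opposite sides of the body, without saying which is where. Its ontology is

$$\top\sqsubseteq \mathtt{Left}\sqcup\mathtt{Right},\qquad \mathtt{Left}\sqcap\exists\mathtt{Opp}.\mathtt{Left}\sqsubseteq\bot,\qquad \mathtt{Right}\sqcap\exists\mathtt{Opp}.\mathtt{Right}\sqsubseteq\bot .$$

The data is consistent iff its $\mathtt{Opp}$-graph is bipartite. No ordinary $\mathcal{EL}$ ontology expresses this (Section 4). But if each assertion is stored in both directions, these $\mathbb S_{\mathcal{EL}}$ axioms do:

$$\top\sqsubseteq\Diamond_*\mathtt{Here},\quad \exists\mathtt{Opp}.\mathtt{Here}\sqsubseteq\mathtt{There},\quad \exists\mathtt{Opp}.\mathtt{There}\sqsubseteq\mathtt{Here},\quad \mathtt{Here}\sqcap\mathtt{There}\sqsubseteq\bot .$$

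The diamond gives each finding a precisification in which to explore a hypothesis about it. ◇

We determine how far this phenomenon goes. The input is an ontology in Standpoint $\mathcal{ALCI}$ with rigid roles, together with a finite signature of boxed assertions. Rewritings preserve satisfiability and receive each role assertion in both directions.

1. **Rewritability into $\mathbb S_{\mathcal{EL}}$ is decidable.** We construct a sound $\mathbb S_{\mathcal{EL}}$ ontology that detects every inconsistency detected by any other sound one, and we decide whether it is a rewriting. For negation-free inputs it always is, so their inverse and rigid roles can be compiled away (Theorems 5 and 6).
2. **Comparing ontologies over all data is 2NExpTime-complete** (Theorems 6 and 10). Thus one can decide whether new bridges between viewpoints make any previously consistent ABox inconsistent.
3. **It is decidable whether standpoints can be removed**, with either $\mathcal{ALCI}$ or $\mathcal{EL}$ as the target. A four-axiom $\mathbb S_{\mathcal{EL}}$ ontology admits neither (Theorem 8 and Example 2).
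4. **On ordinary $\mathcal{ALCI}$ ontologies, $\mathbb S_{\mathcal{EL}}$ is as strong a rewriting target as all of Datalog** (Theorem 9).
5. **Tractability under integration obeys a dichotomy.** Suppose there are no rigid roles and concept-level modalities apply only to $\mathbb S_{\mathcal{EL}}$ concepts. Then either all extensions by $\mathbb S_{\mathcal{EL}}$ axioms have PTime data complexity, or one is NP-complete (Theorem 11).

The closest earlier work concerns logics without standpoints. Kaminski and Cuenca Grau [2015] study satisfiability-preserving Horn rewritings. Bienvenu et al. [2014] relate $\mathcal{ALC}$ ontologies to finite-domain constraint satisfaction problems (CSPs), and deduce that containment and Datalog-rewritability of atomic queries are NExpTime-complete. Lutz and Wolter [2017] classify data complexity one ontology at a time. Finite templates do not suffice for standpoint ontologies, which express acyclicity and arbitrary set constraints in the sense of Bodirsky and Hils [2012]. Nor can decidability be taken for granted: deductive conservative extension is undecidable for S5-modalised $\mathcal{ALC}$ with the universal role [Kurucz et al., 2023].

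Our proofs borrow several ideas. Rigid roles are handled by sets of types, following Artale et al. [2007]. Making homomorphisms regular by Ramsey theory is the method of canonical functions [Bodirsky et al., 2013], which Barsukov et al. [2025] use for a containment problem. Zhuk [2025] analyses singleton algorithms with the related Hales–Jewett theorem. Our strongest approximation is modelled on the canonical Datalog programs of Feder and Vardi [1998]. Result 4 uses a theorem of Kozik [2021], and Result 5 uses the finite-domain CSP dichotomy [Bulatov, 2017; Zhuk, 2020].

Section 2 introduces the logic and a finite description of its behaviour on data. Section 3 presents the decision procedure. Section 4 treats standpoint-free ontologies, Section 5 gives the lower bounds and the dichotomy, and Section 6 concludes.

## 2 Syntax, Semantics, and Templates

### Syntax

A vocabulary consists of concept, role, individual and standpoint names, the last including $*$. Some role names are declared *rigid*. A *role* is a role name $R$ or its inverse $R^-$, and it is rigid if $R$ is. We put $R^{--}=R$. Concepts are given by

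$$C ::= \top\mid\bot\mid A\mid\neg C\mid C\sqcap C\mid\exists R.C\mid\Diamond_sC\mid\Box_sC ,$$

where $R$ is a role. Disjunction is the usual abbreviation.

An *ontology* is a finite set of inclusions $\Box_s[C\sqsubseteq D]$ and sharpening statements $s\preceq s'$. We omit an outer $\Box_*$. An axiom $\Diamond_s[C\sqsubseteq D]$ can be replaced by $v\preceq s$ and $\Box_v[C\sqsubseteq D]$ with $v$ fresh [Gómez Álvarez et al., 2023a].

An ontology or concept is in $\mathbb S_{\mathcal{EL}}$ if it uses no negation, inverse role or rigid role. An ontology is *standpoint-free* if it is an ordinary $\mathcal{ALCI}$ TBox, read under $\Box_*$ and without rigid roles. Ordinary $\mathcal{EL}$ is taken to include $\bot$.

### Semantics

A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty domain $\Delta$ and a set $\Pi$ of precisifications. The map $\sigma$ assigns a non-empty subset of $\Pi$ to each standpoint, with $\sigma(*)=\Pi$. The map $\gamma$ assigns an ordinary interpretation over $\Delta$ to each precisification. Individual names and rigid roles mean the same in all precisifications. There is no unique name assumption.

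The concept $\Diamond_sC$ denotes the union, and $\Box_sC$ the intersection, of the extensions of $C$ over $\sigma(s)$. An axiom or assertion $\Box_s[\alpha]$ holds if $\alpha$ holds throughout $\sigma(s)$. The statement $s\preceq s'$ holds if $\sigma(s)\subseteq\sigma(s')$.

### Data and reasoning problems

A *data signature* $\Sigma$ is a finite set of unary predicates $\Box_sA$ and binary predicates $\Box_sR$, where $A$ and $R$ are names. A *$\Sigma$-ABox* is a finite non-empty set of corresponding assertions $\Box_s[A(a)]$ and $\Box_s[R(a,b)]$. We also admit $\top(a)$, so that $\Sigma$-ABoxes are exactly the finite non-empty $\Sigma$-structures. Assertions $\Diamond_s[C(a)]$ or $\Box_s[C(a)]$ for a fixed concept $C$ can be expressed with a new data predicate and one inclusion. Put

$$\mathrm{Sat}_\Sigma(\mathcal O)=\{\mathcal A\mid \mathcal O\cup\mathcal A\text{ is satisfiable}\}.$$

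The *tagged copy* $\mathcal A^\circ$ of $\mathcal A$ is an ordinary ABox, read under $\Box_*$. It treats each $P\in\Sigma$ as a fresh concept or role name. For each $P(a,b)$ it also contains $\bar P(b,a)$, where $\bar P$ is another fresh role name. Put

$$\mathrm{Sat}^\circ_\Sigma(\mathcal O')=\{\mathcal A\mid\mathcal O'\cup\mathcal A^\circ\text{ is satisfiable}\}.$$

We call $\mathcal O'$ *sound* for $\mathcal O$ if $\mathrm{Sat}_\Sigma(\mathcal O)\subseteq\mathrm{Sat}^\circ_\Sigma(\mathcal O')$, and a *rewriting* of $\mathcal O$ if equality holds. We study two problems.

**Comparison:** Given $\mathcal O_1,\mathcal O_2,\Sigma$, is $\mathrm{Sat}_\Sigma(\mathcal O_1)\subseteq\mathrm{Sat}_\Sigma(\mathcal O_2)$?

**Rewritability:** Given $\mathcal O,\Sigma$, does $\mathcal O$ have a rewriting in $\mathbb S_{\mathcal{EL}}$?

Instance retrieval for a modalised concept $C$ fits this setting. Add $M\sqcap C\sqsubseteq\bot$ to the ontology and $\Box_*M$ to $\Sigma$, with $M$ fresh. Then $C(a)$ is entailed iff asserting $M(a)$ causes unsatisfiability.

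### Templates

We write $\mathcal A\to K$ if there is a homomorphism from $\mathcal A$ to $K$, and $\mathrm{CSP}(K)$ for the class of such $\mathcal A$. A binary relation is *bitotal between* $X$ and $Y$ if every element of $X$ has a successor in $Y$ and every element of $Y$ has a predecessor in $X$.

**Definition 1.** A *template* is a pair $\mathfrak T=(H,\mathcal F)$, where $H$ is a finite $\Sigma$-structure and $\mathcal F$ is a family of non-empty subsets of $H$. A *run* on $\mathcal A$ is a homomorphism $\mathcal A\to H$. The template *accepts* $\mathcal A$ if there is a set $W$ of runs with

$$W(a):=\{h(a)\mid h\in W\}\in\mathcal F\quad\text{for every individual }a.$$

We write $\mathrm{Acc}(\mathfrak T)$ for the accepted class. The template is *Horn* if $H$ carries a semilattice operation $\wedge$ that preserves its relations and

$$Q\wedge Q':=\{\tau\wedge\tau'\mid\tau\in Q,\ \tau'\in Q'\}\in\mathcal F\quad\text{for all }Q,Q'\in\mathcal F.\qquad ◇$$

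Let $\mathfrak T^n$ be the substructure of the direct power $H^n$ on those words whose set of letters belongs to $\mathcal F$. Then $\mathcal A$ is accepted iff $\mathcal A\to\mathfrak T^n$ for some $n$. Repeating the last letter gives $\mathfrak T^n\to\mathfrak T^{n+1}$. Hence $\mathrm{Acc}(\mathfrak T)$ is closed under disjoint unions, and it contains every ABox that maps homomorphically to one of its members.

**Lemma 1.** *From $\mathcal O$ and $\Sigma$ one can compute, in doubly exponential time, a template $(H,\mathcal F)$ that accepts exactly $\mathrm{Sat}_\Sigma(\mathcal O)$ and has $H$ of exponential size. Moreover:*

*(a) If $\mathcal O$ is negation-free, the template is Horn.*

*(b) If $\mathcal O$ is standpoint-free and $\Sigma$ mentions only $*$, the accepted class is $\mathrm{CSP}(K)$, where $K$ is the substructure of $H$ on $\bigcup\mathcal F$.*

*The same holds for $\mathrm{Sat}^\circ_\Sigma(\mathcal O)$, where (b) needs no condition on $\Sigma$.*

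*Proof.* Let $S$ consist of $*$ and the standpoints of $\mathcal O$ and $\Sigma$. Let $\le$ be the least preorder on $S$ that contains the sharpening statements and has $*$ as a greatest element. Let $\mathrm{sub}$ consist of the subconcepts of $\mathcal O$ and the concept names of $\Sigma$.

A *type* is a subset of $\mathrm{sub}$ that respects the truth tables of $\top,\bot,\neg,\sqcap$. Write $t\to_Rt'$ if

- $C\in t'$ implies $\exists R.C\in t$, for all $\exists R.C\in\mathrm{sub}$, and
- $C\in t$ implies $\exists R^-.C\in t'$, for all $\exists R^-.C\in\mathrm{sub}$.

The elements of $H$ are all maps $\tau$ from $S$ to types. Write $\tau\Rightarrow_R\tau'$ if $\tau(u)\to_R\tau'(u)$ for every $u\in S$. The predicate $\Box_sA$ holds of $\tau$ if $A\in\tau(u)$ for all $u\le s$. For non-rigid $R$, the predicate $\Box_sR$ holds of $(\tau,\tau')$ if $\tau(u)\to_R\tau'(u)$ for all $u\le s$. For rigid $R$, it holds if $\tau\Rightarrow_R\tau'$.

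For $Q\subseteq H$ put $Q_s=\{\tau(s)\mid\tau\in Q\}$. Let $\mathcal F$ be the largest family of non-empty sets $Q$ such that, for all $\tau\in Q$ and $u,s\in S$:

- **(Q1)** If $u\le s$, then $Q_u\subseteq Q_s$. If $\Box_s[C\sqsubseteq D]\in\mathcal O$, then each type in $Q_s$ containing $C$ contains $D$.
- **(Q2)** A concept $\Diamond_sC$ (respectively $\Box_sC$) from $\mathrm{sub}$ lies in $\tau(u)$ iff $C$ lies in some (respectively every) type in $Q_s$.
- **(Q3)** If $\exists R.C\in\tau(u)$, there are $Q'\in\mathcal F$ and $\tau'\in Q'$ with $C\in\tau'(u)$ and $\tau(u)\to_R\tau'(u)$. For rigid $R$ we also require that $\tau\Rightarrow_R\tau'$ and that $\Rightarrow_R$ is bitotal between $Q$ and $Q'$.

Repeatedly deleting sets that violate a condition computes $\mathcal F$ in doubly exponential time.

*From a model to runs.* A *section* $\kappa$ picks some $\kappa(s)\in\sigma(s)$ for each $s\in S$. For an element $d$, let $\mathrm{tp}(d,\kappa)$ send $s$ to the type of $d$ at $\kappa(s)$. Let $Q(d)$ be the set of these maps over all sections. Since standpoints are non-empty, $Q(d)_s$ is the set of types that $d$ has in $\sigma(s)$. This gives (Q1) and (Q2).

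For (Q3) with $\tau=\mathrm{tp}(d,\kappa)$, take a witness $e$ at $\kappa(u)$ and put $Q'=Q(e)$ and $\tau'=\mathrm{tp}(e,\kappa)$. If $R$ is rigid, then $\mathrm{tp}(d,\kappa')\Rightarrow_R\mathrm{tp}(e,\kappa')$ for every section $\kappa'$, which gives the additional requirements. So every $Q(d)$ is in $\mathcal F$. The maps $a\mapsto\mathrm{tp}(a,\kappa)$ are runs, and together they witness acceptance.

*From runs to a model.* List an accepting set of runs as $h_0,h_1,\dots$, each occurring infinitely often. Let $\Delta$ consist of all $f:\mathbb N\to H$ that have image in $\mathcal F$ and take each of their values infinitely often. Put $\Pi=S\times\mathbb N$ and $\sigma(s)=\{(u,i)\mid u\le s\}$. Interpret $a$ by $i\mapsto h_i(a)$. At $(u,i)$, let

- $f\in A$ iff $A\in f(i)(u)$;
- $(f,g)\in R$ iff $f(i)(u)\to_Rg(i)(u)$, for non-rigid $R$;
- $(f,g)\in R$ iff $f(j)\Rightarrow_Rg(j)$ for all $j$, for rigid $R$.

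We show by induction on $C\in\mathrm{sub}$ that $f$ satisfies $C$ at $(u,i)$ iff $C\in f(i)(u)$. The Boolean cases are immediate, and the modal cases follow from (Q1) and (Q2). If $f$ satisfies $\exists R.C$, the definition of $\to_R$ puts this concept into its type.

Conversely, suppose $\exists R.C\in f(i)(u)$. Take $Q',\tau'$ from (Q3) for the image $Q$ of $f$. For non-rigid $R$, any $g\in\Delta$ with image $Q'$ and $g(i)=\tau'$ is a witness. For rigid $R$, define $g$ on each infinite set $f^{-1}(\upsilon)$, $\upsilon\in Q$, so that its values there are exactly the $\Rightarrow_R$-successors of $\upsilon$ in $Q'$, each taken infinitely often, and so that $g(i)=\tau'$. By bitotality this is possible and $g$ has image $Q'$. This completes the induction. By (Q1) and the definition of $H$, the structure satisfies $\mathcal O\cup\mathcal A$.

*(a)* Without negation, types are closed under intersection. Coordinatewise intersection $\wedge$ preserves the relations of $H$ and $\Rightarrow_R$. We have $(Q\wedge Q')_s=\{t\cap t'\mid t\in Q_s,\ t'\in Q'_s\}$, so (Q1) and (Q2) hold for $Q\wedge Q'$. Taking meets of witnesses shows that the family of all such sets satisfies (Q3). It is therefore contained in $\mathcal F$.

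*(b)* Here $S=\{*\}$, and every singleton inside a member of $\mathcal F$ satisfies (Q1)–(Q3). So a single run into $K$ suffices for acceptance. Conversely, every run of an accepting set maps into $K$.

For $\mathrm{Sat}^\circ_\Sigma$, apply the construction to the signature of the tagged copies. Then replace each binary $P$ by its intersection with the converse of $\bar P$. ∎

## 3 A Decision Procedure for Rewritability

Comparing two templates involves all of the structures $\mathfrak T^n$. We first reduce this to a finite condition. The same condition then yields the strongest sound $\mathbb S_{\mathcal{EL}}$ ontology.

### Patterns and certificates

The *pattern* $[w]$ of a word $w$ results from deleting all but the first occurrence of each letter. For words $x,y$ of equal length, $[x,y]$ is the pattern of the word of columns $(x_1,y_1)(x_2,y_2)\cdots$.

We view words of length $n$ as maps on $\mathbf n=\{1,\dots,n\}$. A surjection $\varphi:\mathbf n\to\mathbf m$ is *ordered* if its pattern is $1\,2\cdots m$. In that case $[w\circ\varphi]=[w]$ for every word $w$ of length $m$. We use the theorem of Graham and Rothschild [1971] in the following standard form.

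> For all $k\le m$ and $r$ there is $n$ with this property. For every $r$-colouring of the ordered surjections $\mathbf n\to\mathbf k$, there is an ordered surjection $\varphi:\mathbf n\to\mathbf m$ such that all $\psi\circ\varphi$, for ordered surjections $\psi:\mathbf m\to\mathbf k$, have the same colour.

**Lemma 2.** *For every finite alphabet $\Gamma$ and all $m,r$ there is $n$ with the following property. For each $r$-colouring of $\Gamma^n$, there is an ordered surjection $\varphi:\mathbf n\to\mathbf m$ such that the colour of $w\circ\varphi$, for $w\in\Gamma^m$, depends only on $[w]$.*

*Proof.* The words with a given pattern $p$ are the words $p\circ\psi$ for ordered surjections $\psi$. So the quoted theorem handles one pattern at a time. Let $p_1,\dots,p_l$ be the patterns of length at most $m$. Put $n_0=m$, and let $n_j$ be the number provided for $|p_j|$, $n_{j-1}$ and $r$. Starting from length $n=n_l$, choose ordered surjections $\mathbf n_j\to\mathbf n_{j-1}$ that make $p_l,\dots,p_1$ monochromatic in turn, pulling the colouring back each time. Ordered surjections preserve patterns, so no step spoils an earlier one. Their composite is $\varphi$. ∎

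Fix a template $\mathfrak T=(H,\mathcal F)$. We define two finite $\Sigma$-structures, with $x,y,z$ ranging over $\mathfrak T^n$ for all $n$.

- $U$ consists of the patterns $[y]$. It satisfies $P([y])$ whenever $P(y)$, and $P([y],[z])$ whenever $P(y,z)$.
- $B$ consists of the patterns $[x,y]$. It satisfies $P([x,y])$ whenever $P(y)$, and $P([x,y],[x,z])$ whenever $P(y,z)$.

A pattern $q=[x,y]$ determines $q^1:=[x]$ and $q^2:=[y]$. It is *diagonal* if $x=y$. Related elements of $B$ agree on $q^1$, so $B$ is the disjoint union of the substructures $B_p=\{q\mid q^1=p\}$ for $p\in U$. Each $B_p$ has exactly one diagonal element. The maps $y\mapsto[y]$ and $q\mapsto q^2$ are homomorphisms into $U$.

Deleting repeated columns from a triple of words, or repeating its last column, changes neither patterns nor relations nor sets of letters. Hence all elements and facts of $U$ and $B$ are witnessed in $\mathfrak T^m$ for $m=|H|^3$. In particular, $U$ and $B$ are computable in time $2^{\mathrm{poly}(|H|)}$ per predicate.

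**Definition 2.** A *certificate* from $\mathfrak T$ to $\mathfrak T'=(H',\mathcal F')$ consists of a map $\rho:U\to\mathcal F'$ and, for all $p\in U$ and $\tau\in\rho(p)$, a homomorphism $\eta_{p,\tau}:B_p\to H'$, such that

- **(C1)** $\eta_{p,\tau}(q)\in\rho(q^2)$ for all $q\in B_p$;
- **(C2)** $\eta_{p,\tau}(q)=\tau$ for the diagonal $q\in B_p$. ◇

**Theorem 3.** *$\mathrm{Acc}(\mathfrak T)\subseteq\mathrm{Acc}(\mathfrak T')$ iff there is a certificate from $\mathfrak T$ to $\mathfrak T'$.*

*Proof.* ($\Leftarrow$) Let $g:\mathcal A\to\mathfrak T^n$. For each individual $a$ and each $\tau\in\rho([g(a)])$, the map

$$b\mapsto\eta_{[g(a)],\tau}([g(a),g(b)])$$

is a run into $H'$. By (C1), all these runs send $b$ into $\rho([g(b)])$. By (C2), those with $a=b$ attain every element of that set. So $\mathfrak T'$ accepts $\mathcal A$.

($\Rightarrow$) If $\mathcal F=\emptyset$, the empty certificate works. Otherwise, take as colours all triples $(Q,Q',e)$ with $Q,Q'\in\mathcal F'$ and $e:Q\to Q'$, together with one spare colour. Let $n$ be given by Lemma 2 for these colours, $\Gamma=H\times H$ and $m=|H|^3$.

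The structure $\mathfrak T^n$ is itself an ABox accepted by $\mathfrak T$. So $\mathfrak T'$ accepts it with some set $W$ of runs. For $x\in\mathfrak T^n$ and $\tau\in W(x)$, fix $h_{x,\tau}\in W$ with $h_{x,\tau}(x)=\tau$. For $x,y\in\mathfrak T^n$, give $(x,y)\in\Gamma^n$ the colour

$$\big(W(x),\ W(y),\ \tau\mapsto h_{x,\tau}(y)\big).$$

All other words get the spare colour. Let $\varphi$ be as in Lemma 2. For $x,y\in\mathfrak T^m$ define

$$\rho([x])=W(x\circ\varphi),\qquad \eta_{[x],\tau}([x,y])=h_{x\circ\varphi,\tau}(y\circ\varphi).$$

These maps are well defined by the choice of $\varphi$; for $\rho$, note that $[x]$ determines $[x,x]$. The map $y\mapsto y\circ\varphi$ is a homomorphism $\mathfrak T^m\to\mathfrak T^n$, and every fact of $B$ is witnessed in $\mathfrak T^m$. So each $\eta_{p,\tau}$ is a homomorphism. Conditions (C1) and (C2) hold by the choice of the $h_{x,\tau}$. ∎

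### The canonical ontology

Let $\mathfrak T$ now be the template of $\mathcal O$ and $\Sigma$. We construct an $\mathbb S_{\mathcal{EL}}$ ontology $\mathcal E$ with concept names $F$ and $D_q$ for $q\in B$. Each individual $a$ carries the flag $F$ in some precisification. There, $D_q(b)$ means that $q$ has been ruled out as the pattern of the pair $(a,b)$.

For $p\in U$, let $X_p$ abbreviate $\sqcap\{D_q\mid q^2=p\}$. Empty conjunctions are $\top$. The axioms of $\mathcal E$, for all $q\in B$, $p\in U$ and $P\in\Sigma$, are:

$$
\begin{aligned}
&(1)&\top&\sqsubseteq\Diamond_*F\\
&(2)&F&\sqsubseteq D_q&&\text{if }q\text{ is not diagonal}\\
&(3)&P&\sqsubseteq D_q&&\text{if }P\text{ is unary and }P(q)\text{ fails}\\
&(4)&\exists P.\sqcap\{D_{q'}\mid P(q,q')\}&\sqsubseteq D_q&&\text{if }P\text{ is binary}\\
&(5)&\exists\bar P.\sqcap\{D_{q'}\mid P(q',q)\}&\sqsubseteq D_q&&\text{if }P\text{ is binary}\\
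&(6)&X_p&\sqsubseteq\Box_*X_p\\
&(7)&\sqcap\{D_{q'}\mid q'\in B\}&\sqsubseteq\bot
\end{aligned}
$$

Thus $\mathcal E$ is computable from $\mathcal O$ and $\Sigma$ in doubly exponential time.

**Definition 3.** A *list system* for $\mathcal A$ assigns a non-empty set $L(a,b)\subseteq B$ to each pair of individuals, such that:

- **(L1)** $L(a,a)$ contains only diagonal patterns.
- **(L2)** If $P(b)\in\mathcal A$, all members of $L(a,b)$ satisfy $P$. If $P(b,c)\in\mathcal A$, then $P$ is bitotal between $L(a,b)$ and $L(a,c)$.
- **(L3)** The set $L(b):=\{q^2\mid q\in L(a,b)\}$ does not depend on $a$. ◇

If $\mathcal A$ is connected, then for all $a,b$,

$$\{q^1\mid q\in L(a,b)\}=L(a).\tag{†}$$

Indeed, this holds for $b=a$ by (L1), and by (L2) the left side is unchanged when $b$ moves along an edge.

**Lemma 4.** *$\mathcal E\cup\mathcal A^\circ$ is satisfiable iff $\mathcal A$ has a list system. The class of ABoxes without a list system is definable in Datalog.*

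*Proof.* Given a model, use (1) to choose for each $a$ a precisification in which $a$ satisfies $F$. Let $L(a,b)$ contain those $q$ for which $b$ does not satisfy $D_q$ there. The lists are non-empty by (7). Axiom (2) gives (L1), axioms (3)–(5) give (L2), and (6) gives (L3).

Conversely, given a list system, let both $\Delta$ and $\Pi$ be the set of individuals, and interpret the data symbols exactly as asserted. In precisification $a$, put $F=\{a\}$ and $D_q=\{b\mid q\notin L(a,b)\}$. The same correspondences show that (1)–(7) hold.

For Datalog, use predicates $D_q(x,y)$, with variables ranging over all individuals. Read (2)–(5) as rules about $y$ with parameter $x$, where $F$ means $x=y$. Read (6) as the rules

$$D_q(x',y)\leftarrow\bigwedge\{D_{q'}(x,y)\mid (q')^2=q^2\},$$

and (7) as the goal rule. The sets $\{q\mid D_q(a,b)\text{ is not derived}\}$ satisfy (L1)–(L3) and contain the lists of every list system. So the goal is derived iff no list system exists. ∎

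### Correctness and complexity

**Theorem 5 (Soundness and optimality).** *The ontology $\mathcal E$ is sound for $\mathcal O$. Every Horn template that accepts all of $\mathrm{Sat}_\Sigma(\mathcal O)$ also accepts all of $\mathrm{Sat}^\circ_\Sigma(\mathcal E)$.*

*Proof.* A homomorphism $g:\mathcal A\to\mathfrak T^n$ yields the list system $L(a,b)=\{[g(a),g(b)]\}$. This proves soundness.

Let $\mathfrak T'=(H',\mathcal F')$ be Horn with $\mathrm{Acc}(\mathfrak T)\subseteq\mathrm{Acc}(\mathfrak T')$, and take a certificate $(\rho,\eta)$ from Theorem 3. Let $\mathcal A$ have a list system. Since $\mathrm{Acc}(\mathfrak T')$ is closed under disjoint unions, we may assume that $\mathcal A$ is connected.

A *choice at $a$* is a family $V=(V_p)_{p\in L(a)}$ of non-empty sets $V_p\subseteq\rho(p)$. Write $\bigwedge V$ for the meet of all members of all $V_p$. Let $Q(a)$ be the set of these meets over all choices at $a$. This set results from applying $\wedge$ to $|H'|$ copies of each $\rho(p)$, $p\in L(a)$. Hence $Q(a)\in\mathcal F'$.

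For a choice $V$ at $a$, define

$$h_{a,V}(b)=\bigwedge\{\eta_{q^1,\tau}(q)\mid q\in L(a,b),\ \tau\in V_{q^1}\}.$$

This is well defined by (†). We verify three properties.

*The map $h_{a,V}$ is a run.* Unary facts are preserved by (L2), since $\wedge$ preserves them. Let $P(b,c)\in\mathcal A$. Consider all pairs

$$\big(\eta_{q^1,\tau}(q),\ \eta_{q^1,\tau}(q')\big)$$

with $q\in L(a,b)$, $q'\in L(a,c)$, $P(q,q')$ and $\tau\in V_{q^1}$. Each satisfies $P$ in $H'$, and so does their meet. By bitotality, that meet is $(h_{a,V}(b),h_{a,V}(c))$.

*We have $h_{a,V}(b)\in Q(b)$.* Group the terms of the defining meet by $q^2$. By (L3) and (C1), the groups form a choice at $b$.

*We have $h_{a,V}(a)=\bigwedge V$.* By (L1) and (L3), $L(a,a)$ consists of the diagonal elements of the $B_p$ with $p\in L(a)$. Now apply (C2).

So the set $W$ of all $h_{a,V}$ satisfies $W(b)=Q(b)\in\mathcal F'$ for every $b$, and $\mathfrak T'$ accepts $\mathcal A$. ∎

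**Theorem 6.** *For Standpoint $\mathcal{ALCI}$ ontologies with rigid roles and finite data signatures:*

*(a) Comparison is in 2NExpTime.*

*(b) $\mathcal O$ has an $\mathbb S_{\mathcal{EL}}$ rewriting iff $\mathcal E$ is one. Rewritability is decidable, in 4NExpTime.*

*(c) Every negation-free ontology has an $\mathbb S_{\mathcal{EL}}$ rewriting.*

*Proof.* (a) Compute both templates and the structures $U,B$ of the first. Then guess and check a certificate. All of this takes doubly exponential time.

(b) Let $\mathcal O'$ be negation-free and sound for $\mathcal O$. Lemma 1(a) and Theorem 5 give

$$\mathrm{Sat}_\Sigma(\mathcal O)\subseteq\mathrm{Sat}^\circ_\Sigma(\mathcal E)\subseteq\mathrm{Sat}^\circ_\Sigma(\mathcal O').$$

So if $\mathcal O'$ is a rewriting, then $\mathcal E$ is too. It remains to test whether $\mathrm{Sat}^\circ_\Sigma(\mathcal E)\subseteq\mathrm{Sat}_\Sigma(\mathcal O)$. The procedure of (a) does this, on an input of doubly exponential size.

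(c) Apply Theorem 5 to the template of $\mathcal O$ itself. ∎

Theorem 5 covers all Horn templates. So letting a negation-free rewriting read the original ABox instead of its tagged copy would make no further ontology rewritable.

## 4 Standpoint-Free Ontologies

We now ask when standpoints can be removed, and what they add as a target language. An unsatisfiable ontology has the rewriting $\top\sqsubseteq\bot$, so assume that $\mathcal O$ is satisfiable. Let $\mathfrak T$, $U$ and $B$ be as before.

### Removing standpoints

The *power structure* $\wp(K)$ of a structure $K$ has the non-empty subsets of $K$ as its elements [Feder and Vardi, 1998]. A unary predicate holds of a set if it holds of all its members. A binary predicate holds of two sets if it is bitotal between them.

**Lemma 7.** *We have $\mathrm{Sat}_\Sigma(\mathcal O)\subseteq\mathrm{CSP}(U)$. If $K$ is finite and $\mathrm{Sat}_\Sigma(\mathcal O)\subseteq\mathrm{CSP}(K)$, then $U\to K$.*

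*Proof.* The first claim holds because $\mathfrak T^n\to U$. For the second, note that $K$ with the family of its singletons is a template accepting exactly $\mathrm{CSP}(K)$. A certificate into it has $\rho(p)=\{\lambda(p)\}$ for some map $\lambda$, and (C1) forces $\eta_{p,\tau}(q)=\lambda(q^2)$. Every fact of $U$ is the image of a fact of $B$ under $q\mapsto q^2$. So $\lambda$ is a homomorphism. ∎

**Theorem 8.** *A satisfiable ontology $\mathcal O$ has*

*(a) a standpoint-free $\mathcal{ALCI}$ rewriting iff $U\in\mathrm{Sat}_\Sigma(\mathcal O)$;*

*(b) a standpoint-free $\mathcal{EL}$ rewriting iff $\wp(U)\in\mathrm{Sat}_\Sigma(\mathcal O)$.*

*Both properties are decidable, and the rewritings are computable when they exist.*

*Proof.* (a) Given a rewriting, Lemma 1(b) yields a finite $K$ with $\mathrm{Sat}_\Sigma(\mathcal O)=\mathrm{CSP}(K)$. Lemma 7 gives $\lambda:U\to K$, so $U\in\mathrm{Sat}_\Sigma(\mathcal O)$.

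Conversely, if $U\in\mathrm{Sat}_\Sigma(\mathcal O)$, then $\mathrm{Sat}_\Sigma(\mathcal O)=\mathrm{CSP}(U)$. A rewriting consists of $\top\sqsubseteq\bigsqcup_{p\in U}A_p$, of $A_p\sqcap P\sqsubseteq\bot$ whenever $P(p)$ fails, and of $A_p\sqcap\exists P.A_{p'}\sqsubseteq\bot$ whenever $P(p,p')$ fails.

(b) For an $\mathcal{EL}$ rewriting, the structure $K$ above is closed under $\wedge$ by Lemma 1(a). Then $Z\mapsto\bigwedge\lambda(Z)$ is a homomorphism $\wp(U)\to K$.

Conversely, if $\wp(U)\in\mathrm{Sat}_\Sigma(\mathcal O)$, then $\mathrm{Sat}_\Sigma(\mathcal O)=\mathrm{CSP}(\wp(U))$, because $U\to\wp(U)$. Take axioms (3), (4), (5) and (7) with $U$ in place of $B$. They are satisfiable with $\mathcal A^\circ$ iff $\mathcal A\to\wp(U)$, where $a$ corresponds to the set $\{p\mid a\notin D_p\}$.

Finally, both conditions ask whether $\mathfrak T$ accepts a computable finite structure. ∎

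In Example 1, a symmetric edge is satisfiable. So $U$ contains $p,p'$ related in both directions, and $\{p,p'\}$ carries a loop in $\wp(U)$. Loops are unsatisfiable, so there is no ordinary $\mathcal{EL}$ rewriting.

**Example 2 (Acyclicity).** Over $\Sigma=\{\Box_*R\}$, consider the $\mathbb S_{\mathcal{EL}}$ ontology

$$\top\sqsubseteq\Diamond_*F,\qquad\exists R.F\sqsubseteq G,\qquad\exists R.G\sqsubseteq G,\qquad F\sqcap G\sqsubseteq\bot .$$

An individual on a directed cycle satisfies $G$ wherever it satisfies $F$, so cyclic ABoxes are unsatisfiable. An acyclic ABox has a model with one precisification per individual $a$, in which $F=\{a\}$ and $G$ contains the proper ancestors of $a$. A finite structure that receives all directed paths has a directed cycle, so this class is not a finite-domain CSP. By Lemma 1(b), there is no standpoint-free rewriting. ◇

Consequently, the reduction to $\mathcal{EL}$ proposed by Gómez Álvarez et al. [2023a] cannot in general be achieved by translating the ontology and only tagging and reversing the data.

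### Standpoints in place of Datalog

Kozik [2021] proved that singleton arc consistency solves every finite-domain CSP of bounded width. In our notation:

> Let $K$ be a finite core such that the complement of $\mathrm{CSP}(K)$ is definable in Datalog. Suppose each individual $a$ of $\mathcal A$ has a non-empty set $M(a)\subseteq K$. Suppose also that for all $a$ and $c\in M(a)$ there is a homomorphism $M':\mathcal A\to\wp(K)$ with $M'(a)=\{c\}$ and $M'(b)\subseteq M(b)$ for all $b$. Then $\mathcal A\to K$.

**Theorem 9.** *Suppose that $\mathcal O$ is standpoint-free and $\Sigma$ mentions only $*$, or more generally that $\mathcal O$ has a standpoint-free rewriting. Then $\mathcal O$ has an $\mathbb S_{\mathcal{EL}}$ rewriting iff the complement of $\mathrm{Sat}_\Sigma(\mathcal O)$ is definable in Datalog.*

*Proof.* ($\Rightarrow$) This follows from Theorem 6(b) and Lemma 4.

($\Leftarrow$) By Lemma 1(b), $\mathrm{Sat}_\Sigma(\mathcal O)=\mathrm{CSP}(K)$ for a finite $K$, which we replace by its core. Lemma 7 gives $\lambda:U\to K$. It suffices to show that $\mathcal A\to K$ for every connected $\mathcal A$ with a list system. Put $M(a)=\lambda(L(a))$. For $p\in L(a)$, put

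$$M'(b)=\{\lambda(q^2)\mid q\in L(a,b)\cap B_p\}.$$

These sets are non-empty by (†). They define a homomorphism into $\wp(K)$ by (L2), since no edge leaves $B_p$. We have $M'(a)=\{\lambda(p)\}$ by (L1), and $M'(b)\subseteq M(b)$ by (L3). Kozik's theorem gives $\mathcal A\to K$. So $\mathcal E$ is a rewriting. ∎

## 5 Intractable Cases

### The cost of comparison and rewriting

The following reduction stores doubly exponential counters in the data, in the spirit of Bourhis and Lutz [2016]. A diamond does the work that conjunctive queries do there.

**Theorem 10.** *Comparison and rewritability are 2NExpTime-hard, even without rigid roles. Hence comparison is 2NExpTime-complete.*

*Proof.* We use the following 2NExpTime-complete problem [Börger et al., 1997]. Given tiles with horizontal and vertical matching relations, a tile $t_0$, and $n\ge1$ in unary, can the $N\times N$ torus be tiled with $t_0$ at the origin, where $N=2^{2^n}$?

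All data predicates are under $\Box_*$. They are the roles $r,\mathit{hor},\mathit{ver}$, the concepts $\mathit{First}$ and $\mathit{Last}$, and labels $Z_\ell$ for $\ell\in\{0,1\}^4$. A *chain at $c$* is an $r$-walk in the ABox from $c\in\mathit{First}$ to a node in $\mathit{Last}$, with one asserted label chosen at each position. It *encodes* $(x,y)$ if its four tracks spell $x,x+1,y,y+1$ in binary, least significant bit first and ignoring overflow. Define

- $\ell\sim_=\ell'$ iff $\ell=\ell'$;
- $\ell\sim_{\mathit{hor}}\ell'$ iff $\ell_2=\ell'_1$ and $\ell_3=\ell'_3$;
- $\ell\sim_{\mathit{ver}}\ell'$ iff $\ell_1=\ell'_1$ and $\ell_4=\ell'_3$.

*The ontology $\mathcal O_1$* first numbers the positions of chains. For $0\le i<n$, $j<i$ and $b\in\{0,1\}$, it contains

$$\mathit{First}\sqsubseteq I_i^0,\qquad\mathit{Last}\sqsubseteq I_i^1,\qquad I_i^0\sqcap I_i^1\sqsubseteq\bot,\qquad I_0^1\sqcap\dots\sqcap I_{n-1}^1\sqcap\exists r.\top\sqsubseteq\bot,$$

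$$\exists r^-.(I_i^b\sqcap I_0^1\sqcap\dots\sqcap I_{i-1}^1)\sqsubseteq I_i^{1-b},\qquad\exists r^-.(I_i^b\sqcap I_j^0)\sqsubseteq I_i^b .$$

Next, each node announces its position and label in some precisification:

$$\top\sqsubseteq\Diamond_*F,\qquad F\sqcap I_i^b\sqsubseteq Y_i^b,\qquad F\sqcap Z_\ell\sqsubseteq Y_\ell,\qquad\exists e.Y\sqsubseteq Y .$$

Here $Y$ ranges over all $Y_i^b$ and $Y_\ell$, and $e$ over the three roles and their inverses. Finally, the announcement is checked in the same and neighbouring chains. With $d\in\{\mathit{hor},\mathit{ver}\}$ and $o\in\{=,\mathit{hor},\mathit{ver}\}$, the axioms are

$$F\sqsubseteq\mathit{Back},\qquad\exists r.\mathit{Back}\sqsubseteq\mathit{Back},\qquad\mathit{Back}\sqcap\mathit{First}\sqsubseteq G_=,$$

$$\mathit{First}\sqcap\exists d^-.(\mathit{Back}\sqcap\mathit{First})\sqsubseteq G_d,\qquad\exists r^-.G_o\sqsubseteq G_o,\qquad I_i^b\sqcap Y_i^b\sqsubseteq E_i,$$

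$$G_o\sqcap E_0\sqcap\dots\sqcap E_{n-1}\sqcap Y_\ell\sqcap Z_{\ell'}\sqsubseteq\bot\qquad\text{whenever }\ell\not\sim_o\ell' .$$

Let $\mathcal A\in\mathrm{Sat}_\Sigma(\mathcal O_1)$. By the first group of axioms, each chain has exactly $2^n$ positions. Consider chains at $c$ and $c'$, where either $c=c'$ and $o$ is $=$, or $o(c,c')$ is asserted. Their labels at each position are related by $\sim_o$. Otherwise the last axiom fails in a precisification that flags that position of the first chain. So each individual encodes at most one pair, and $\mathit{hor}$ and $\mathit{ver}$ edges between encoding individuals follow the torus.

Let $\mathcal A_N$ consist of disjoint chains encoding all points of the torus, with the torus edges between their first nodes. It satisfies $\mathcal O_1$. To see this, take one precisification per node, flag only that node, and interpret all other auxiliary names minimally. The only comparisons made are then the intended ones.

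*The ontology $\mathcal O_2$* is standpoint-free. The label words that encode some pair form a regular language, as do those that encode $(0,0)$. Simulate an automaton for each with names $K_z$ for its states. For every transition from $z$ to $z'$ on $\ell$, include $Z_\ell\sqcap\exists r.K_{z'}\sqsubseteq K_z$, and also $Z_\ell\sqcap\mathit{Last}\sqsubseteq K_z$ if $z'$ is final. Let $\mathit{Cell}$ and $\mathit{Origin}$ abbreviate $\mathit{First}\sqcap K_z$ for the respective initial states. Add

$$\mathit{Cell}\sqsubseteq\textstyle\bigsqcup_tT_t,\qquad\mathit{Origin}\sqsubseteq T_{t_0},\qquad T_t\sqcap\exists d.T_{t'}\sqsubseteq\bot ,$$

the last for all tiles $t,t'$ that do not match in direction $d$.

If a tiling exists, every $\mathcal A\in\mathrm{Sat}_\Sigma(\mathcal O_1)$ satisfies $\mathcal O_2$: interpret the $K_z$ minimally and give each cell the tile of the pair it encodes. Conversely, a model of $\mathcal O_2\cup\mathcal A_N$ yields a tiling. This proves hardness of comparison.

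*Rewritability.* Add data roles $g$ and $k$ to $\Sigma$. Obtain $\mathcal O_3$ from $\mathcal O_1\cup\mathcal O_2$ by replacing $\bot$ with $\mathit{Bad}$ in the tile axioms and adding

$$\exists g.\mathit{Bad}\sqsubseteq C_1\sqcup C_2\sqcup C_3,\qquad C_i\sqcap\exists k.C_i\sqsubseteq\bot\quad(i=1,2,3).$$

Data symbols and existential restrictions occur only on left-hand sides. So models can be taken to consist of the individuals, with data symbols exactly as asserted. The two parts have disjoint auxiliary names, so such models can be combined.

If a tiling exists, $\mathit{Bad}$ can be left empty. Then $\mathrm{Sat}_\Sigma(\mathcal O_3)=\mathrm{Sat}_\Sigma(\mathcal O_1)$, and Theorem 6(c) gives a rewriting.

Suppose no tiling exists. Given a graph, add it to $\mathcal A_N$ using $k$-edges, and add $g$-edges from each of its vertices to every node of $\mathcal A_N$. Some node must be $\mathit{Bad}$, so this ABox is satisfiable iff the graph is 3-colourable. Since $\mathcal A_N$ is fixed, a rewriting would give a Datalog program for non-3-colourability, by Theorem 6(b) and Lemma 4. No such program exists [Feder and Vardi, 1998; Dawar, 1998]. ∎

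### A dichotomy for integration

An ontology intended for integration should stay tractable when others add bridge axioms or queries to it. In this subsection there are no rigid roles. An *extension* of $\mathcal O$ is a union $\mathcal O\cup\mathcal O'$ with $\mathcal O'$ in $\mathbb S_{\mathcal{EL}}$, where the two parts may share any symbols.

Call $\mathcal O$ *transparent* if $C$ is an $\mathbb S_{\mathcal{EL}}$ concept in each of its subconcepts $\Diamond_sC$ and $\Box_sC$. This includes arbitrary $\mathcal{ALCI}$ ontologies placed under standpoints and linked by $\mathbb S_{\mathcal{EL}}$ bridges. Every ontology becomes transparent when the arguments of its modalities are given names.

**Theorem 11.** *Let $\mathcal O$ be transparent and without rigid roles. Then $\mathrm{Sat}_\Sigma(\mathcal O_1)$ is in PTime for every extension $\mathcal O_1$ and every $\Sigma$, or it is NP-complete for some extension and some $\Sigma$.*

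The second step below adapts the classical hardness argument for disjunctive knowledge [Schaerf, 1993; Lutz and Wolter, 2017]. The third resembles the two-level algorithm of Bodirsky and Hils [2012].

*Proof.* All these problems are in NP, since $|H|$ runs per individual suffice for acceptance. Assume that none of them is NP-hard. Fix an extension $\mathcal O_1$, which we may take to be satisfiable, and a signature $\Sigma$. Use the notation of Lemma 1 for them.

Let $\mathrm{Pos}$ be the set of $\mathbb S_{\mathcal{EL}}$ concepts in $\mathrm{sub}$. By transparency, it contains all modalised subconcepts and their arguments. For $s\in S$, let $K_s$ be the structure whose elements are the types realised within $\sigma(s)$ in models of $\mathcal O_1$. Its relations are:

- $\to_R$, for each role name $R$ of $\mathcal O_1$ or $\Sigma$;
- $\{t\mid C\in t\}$, for each $C\in\mathrm{Pos}$;
- $\mathrm{Not}_{C_1C_2C_3}=\{(t_1,t_2,t_3)\mid C_i\notin t_i\text{ for some }i\}$, for $C_1,C_2,C_3\in\mathrm{Pos}$.

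*Step 1: $\mathrm{CSP}(K_s)$ is not NP-hard, and is in PTime.* Extend $\mathcal O_1$ by

$$v\preceq s,\qquad A_C\sqsubseteq C,\qquad\exists r_{1,C_1}.C_1\sqcap\exists r_{2,C_2}.C_2\sqcap\exists r_{3,C_3}.C_3\sqsubseteq\bot ,$$

where the concepts range over $\mathrm{Pos}$ and $v$, $A_C$, $r_{i,C}$ are fresh. Translate a CSP instance into assertions under $\Box_v$. Binary constraints become role assertions, and unary constraints become assertions $A_C(x)$. A constraint $\mathrm{Not}_{C_1C_2C_3}(x_1,x_2,x_3)$ becomes a new individual with an $r_{i,C_i}$-edge to each $x_i$.

In any model, the types at a precisification of $v$ solve the instance. Conversely, take a solution, and give the new individuals arbitrary types from $K_s$. For each individual $x$, choose a model of $\mathcal O_1$ that realises its type at an element $d_x$ and a precisification $\pi_x\in\sigma_x(s)$.

Combine these models as follows. Precisifications are tuples, with $\sigma(u)=\prod_x\sigma_x(u)$. At each tuple, take the disjoint union of the component interpretations. Every element keeps its types, because the projections $\sigma(u)\to\sigma_x(u)$ are onto. Interpret $x$ by $d_x$, put $\sigma(v)=\{(\pi_x)_x\}$, and add the asserted facts at that precisification. Fresh concept and role names hold nowhere else. The added $R$-edges respect $\to_R$, so by induction on concepts no type changes. The result is a model of the extension and the ABox.

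So $\mathrm{CSP}(K_s)$ is not NP-hard. Every finite-domain CSP is in PTime or NP-complete [Bulatov, 2017; Zhuk, 2020], so it is in PTime.

*Step 2: solvable instances have least solutions.* A *fact* is a pair $(x,C)$ of a variable and a concept in $\mathrm{Pos}$. A solution is *least* if each fact true in it is true in every solution.

Suppose a solvable instance has no least solution. Among the facts that fail in some solution, choose a minimal set $Z$ such that every solution makes a member of $Z$ true. Then $|Z|\ge2$. Forbid all but two members $\alpha,\beta$ of $Z$, using constraints $\mathrm{Not}_{CCC}(x,x,x)$. Now every solution makes $\alpha$ or $\beta$ true, and by minimality each of the two can be true without the other.

Given a 3-CNF formula, take one copy of this instance per variable, with $\alpha$ representing *true* and $\beta$ representing *false*. For each clause, add a $\mathrm{Not}$ constraint that forbids the combination of three facts falsifying it. The result is solvable iff the formula is satisfiable, contradicting Step 1.

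The facts true in a least solution can be computed in polynomial time, by trying to forbid each fact in turn.

*Step 3: the algorithm.* Given $\mathcal A$, maintain for each individual a set $\mu(a)$ of modalised concepts from $\mathrm{sub}$, initially empty. Let $J_s$ be the instance of $\mathrm{CSP}(K_s)$ on the individuals that imposes all assertions made under standpoints $s'\ge s$, and all facts $(a,C)$ with $C\in\mu(a)$. The *tasks for $s$* are $J_s$ and, for each $\Diamond_sC\in\mu(a)$, the instance $J_s$ with the extra fact $(a,C)$. Repeat the following until $\mu$ is stable, then accept.

1. If some task is unsolvable, reject.
2. Add to $\mu(b)$ every modalised concept true at $b$ in a least solution of some task.
3. Add $\Box_sC\in\mathrm{sub}$ to $\mu(b)$ if $C$ is true at $b$ in a least solution of $J_s$.

This takes polynomial time. Inductively, every model of $\mathcal O_1\cup\mathcal A$ satisfies $\mu$. Indeed, each precisification of $s$ then solves $J_s$, each other task is solved by some precisification, and modalised concepts do not depend on the precisification. In particular, rejection is correct.

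Suppose the algorithm accepts, and fix a least solution of each task. In every one of them, the modalised concepts at $a$ are exactly $\mu(a)$. Form a run by selecting, for each coordinate $u\in S$, the fixed solution of some task for a standpoint $s\le u$. Let $W$ be the set of all such runs. We check that $Q=W(a)$ belongs to $\mathcal F$.

Every type in $Q_u$ is realised within $\sigma(u)$ in a model of $\mathcal O_1$. With the definition of $W$, this gives (Q1). It also gives (Q3), using the witnesses in those models, as there are no rigid roles.

For (Q2), first let $\Diamond_sC\in\mu(a)$. Its task supplies a type in $Q_s$ containing $C$. Conversely, a type realised within $\sigma(s)$ that contains $C$ also contains $\Diamond_sC$. Next, if $\Box_sC\in\mu(a)$, then every type in $Q_s$ contains $\Box_sC$ and hence $C$. Conversely, if all these types contain $C$, rule 3 has put $\Box_sC$ into $\mu(a)$.

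So the template accepts $\mathcal A$, and $\mathcal O_1\cup\mathcal A$ is satisfiable by Lemma 1. ∎

The quantification over extensions matters. A *set constraint language* is a finite set of relations on subsets of $\mathbb N$, each defined by a Boolean combination of equations between Boolean terms [Bodirsky and Hils, 2012]. Classifying their CSPs is Question 21 of Pinsker [2015] and is, to our knowledge, open. A dichotomy for single pairs $(\mathcal O,\Sigma)$ would include one for all these CSPs.

**Proposition 12.** *The CSP of every set constraint language is polynomial-time equivalent to $\mathrm{Sat}_\Sigma(\mathcal O)$ for some $\Sigma$ and some $\mathcal O$ without rigid roles.*

*Proof.* Under $\Box_*$, use a data concept $P_\phi$ for each defining formula $\phi(X_1,\dots,X_k)$ and a data role $r_i$ for each argument position. Include $\exists r_i.X\sqsubseteq X_i$, $\exists r_i.\neg X\sqsubseteq\neg X_i$ and $P_\phi\sqsubseteq\phi'$. Here $\phi'$ replaces each equation $t=t'$ in $\phi$ by the concept $\Box_*(t\leftrightarrow t')$.

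Read $X(a)$ and $X_i(a)$ as variables for sets of precisifications. An ABox is satisfiable iff the following system is solvable: $X_i(a)=X(b)$ for each $r_i(a,b)$, and $\phi(X_1(a),\dots,X_k(a))$ for each $P_\phi(a)$. We may take $\mathbb N$ as the base set, since only the non-emptiness of finitely many Venn regions matters. Merging equated variables turns this system into a CSP instance. Up to unconstrained variables, every instance arises in this way, from an ABox with one individual per variable and one per constraint. ∎

## 6 Conclusion and Future Work

For Standpoint $\mathcal{ALCI}$ with rigid roles and a fixed finite signature of boxed assertions, one can compute the strongest sound Standpoint $\mathcal{EL}$ approximation, decide whether it is exact, and decide whether standpoints are needed at all. Standpoint $\mathcal{EL}$ also turns out to be useful outside multiperspective modelling: once role assertions are supplied in both directions, it captures every Datalog-rewritable ordinary $\mathcal{ALCI}$ ontology.

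Several questions remain.

- The complexity of rewritability lies between 2NExpTime and 4NExpTime. The canonical ontology has doubly exponential size, so practical use will require constructing only its relevant parts.
- We have not decided Datalog-rewritability for ontologies that lack a standpoint-free rewriting.
- Our setting excludes nominals, counting, diamond role assertions, and data that introduces unboundedly many standpoints.
- Proposition 12 ties a full classification of data complexity to that of set constraints.
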